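# A Short Proof of the Exponential KL Rate in Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra proved that learning a class of VC dimension $d$ robustly over a Kullback–Leibler ball of fixed radius $\rho$ takes

$$\Theta_\rho\left(\frac{e^{\rho/\epsilon}}{\epsilon}\big(d+\log(1/\delta)\big)\right)$$

examples, in both the realizable and the agnostic model. We give a short proof in which the upper bound imports nothing from learning theory except Sauer's lemma. The learner runs empirical risk minimization (ERM) and counts its training mistakes. If there are many, it keeps the ERM. If there are few, it returns a vote of ERMs trained on subsamples. One exponential-moment inequality controls both outputs, and concavity transfers their guarantees to the robust risk. The constants are universal, and the proof covers every radius $\rho\ge 30\epsilon\log(1/\epsilon)$.

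## 1 Introduction

A distributionally robust classifier is judged by its worst error over a divergence ball around the data distribution. With zero-one loss, this worst error is a fixed function of the ordinary error (Jiang and Guan, 2016; Hu et al., 2018). Aigner-Horev et al. (2026) used this fact to find the sample complexity for Cressie–Read balls of order above one, up to logarithms, and asked about KL balls. Dewasurendra answered with the rate displayed above.

The difficult part of that answer is the agnostic upper bound, where the standard ERM analysis loses a factor $1/\epsilon$. The original proof pairs ERM with the small-error learner of Asilis et al. (2025) and chooses between them on a validation sample. It needs two uniform estimates for increments of the inverse risk map, each proved in three ranges.

One can now shorten that argument on the page by quoting the optimal agnostic learner of Mathiasen et al. (2026). This moves the difficulty into their theorem. Its proof uses chaining, an edge-isoperimetric inequality, Hall's theorem, variance-sensitive martingale bounds, and a derandomization step. The KL rate needs much less.

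**Contributions.** We prove the realizable and agnostic rates without quoting any learning upper bound.

First, concavity replaces the analysis of increments. Multiplying the ordinary error by $1/(1-\epsilon)$ adds at most $\epsilon$ to the robust risk. As a result, ERM succeeds whenever the best robust risk is at least $\epsilon/2$.

Second, a count of training mistakes replaces validation. When the best robust risk is below $\epsilon/2$, ERM very probably makes only $O(d+\log(1/\delta))$ training mistakes. The second classifier is used only on such samples. There its robust risk is at most $\epsilon$ outright, so it is never compared with the best hypothesis.

Third, the guarantees for both classifiers come from one inequality about random halves of a sample (Lemma 3).

Table 1: Three routes to the agnostic upper bound.

| Route | Imported learning results | Analysis of the risk map | Choice of output |
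|---|---|---|---|
| Dewasurendra | Asilis et al.; relative VC bound | two increment estimates | validation |
| Optimal agnostic learner | Mathiasen et al. | one increment estimate | inside the cited theorem |
| This paper | Sauer's lemma | concavity and three values | training mistakes |

Several ingredients are borrowed, although we prove them here. The inverse scale, the exact realizable reduction, and the plan of pairing ERM with a second learner are Dewasurendra's. Voting over subsamples is bagging (Breiman, 1996; Larsen, 2023). A leave-one-out bound of the order in Lemma 5 is due to Long (1999). Our version is a crude form of the half-sample argument in Mathiasen et al. (2026, Lemma 2.1). Hanneke and Shaeiri (2026) give a related leave-one-out analysis of bagging; see also Montasser (2026). The forward and backward argument in Lemma 6 comes from Aden-Ali et al. (2023). Mathiasen et al. already observe that such an argument, combined with Long's bound, is optimal when the best error is small.

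## 2 Problem Setup

Let $\mathcal H$ be a class of measurable maps $\mathcal X\to\{-1,1\}$ with VC dimension $1\le d<\infty$. (If $d=0$, the class has one member and no data are needed.) For a distribution $P$ on $\mathcal X\times\{-1,1\}$, a classifier $g$, and $\rho>0$, put

$$p_g=P(g(X)\ne Y),\qquad p_*=\inf_{h\in\mathcal H}p_h,\qquad R_\rho(g,P)=\sup_{P':\,D_{\mathrm{KL}}(P'\|P)\le\rho}P'(g(X)\ne Y).$$

The agnostic complexity $M^{\mathrm{agn}}_{\mathrm{KL}}(\epsilon,\delta,\mathcal H)$ is the least number of i.i.d. examples from which some learner, for every $P$, returns $g$ with

$$R_\rho(g,P)\le\inf_{h\in\mathcal H}R_\rho(h,P)+\epsilon$$

with probability at least $1-\delta$. The output need not lie in $\mathcal H$. Restricting to distributions with $p_h=0$ for some $h\in\mathcal H$ defines $M^{\mathrm{real}}_{\mathrm{KL}}$. Under the same restriction, asking for $p_g\le a$ defines the classical $M^{\mathrm{real}}_{\mathrm{PAC}}(a,\delta,\mathcal H)$.

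We fix an ERM rule, which may return any member of $\mathcal H$ on the empty sample. As usual, its prediction is assumed jointly measurable in the sample and the test point. Logarithms are natural.

We quote two classical facts from learning theory.

**Sauer's lemma** (Sauer, 1972). For integers $\ell\ge k\ge d$, the class $\mathcal H$ labels any sequence of $\ell$ points in at most $(e\ell/k)^k$ ways.

**The PAC lower bound** (Blumer et al., 1989; Ehrenfeucht et al., 1989; see Hanneke, 2016). There is a universal $c>0$ such that, if $|\mathcal H|\ge3$, $a\le1/8$ and $\delta\le1/100$, then

$$M^{\mathrm{real}}_{\mathrm{PAC}}(a,\delta,\mathcal H)\ge c\,\frac{d+\log(1/\delta)}{a}.\tag{1}$$

## 3 Concave Event Inflation

Write $\mathrm{kl}(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ and

$$Q_\rho(p)=\max\{q\in[0,1]:\mathrm{kl}(q\|p)\le\rho\}.$$

**Proposition 1** (Inflation map). *Every classifier satisfies $R_\rho(g,P)=Q_\rho(p_g)$. The map $Q_\rho$ is concave and nondecreasing, and for $p,\epsilon\in[0,1]$,*

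$$Q_\rho(p)\le Q_\rho\big((1-\epsilon)p\big)+\epsilon.\tag{2}$$

For $q\in(0,1)$, the function $p\mapsto\mathrm{kl}(q\|p)$ decreases strictly and continuously from $\infty$ to $0$ on $(0,q]$. Let $A_\rho(q)$ be the point where it equals $\rho$.

**Lemma 2** (Inverse scale). *For $q\in(0,1)$ and $p\in[0,1]$,*

$$Q_\rho(p)\le q\iff p\le A_\rho(q),\tag{3}$$

*and*

$$e^{-1}qe^{-\rho/q}\le A_\rho(q)\le qe^{-\rho/q}.\tag{4}$$

Appendix A proves both statements. We will evaluate $A_\rho$ only at $\epsilon/2$, $\epsilon$ and $3\epsilon/2$.

## 4 One Inequality and Two Classifiers

Fix an integer $k\ge d$. A *random half* of a finite index set is a subset chosen by independent fair coins in one of two ways. Either each index has a coin that decides whether it is kept, or the indices come in fixed pairs and each pair has a coin that decides which of the two is kept.

**Lemma 3** (Halving inequality). *Fix $\ell\ge k$ labeled examples, and let $T$ be a random half of their indices. Let $h$ be a random member of $\mathcal H$, which may depend on $T$. Let $U$ and $V$ count its mistakes on these examples inside and outside $T$. For $\eta\in(0,1)$,*

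$$\mathbb E\big[(1-\eta)^U(1+\eta)^V\big]\le(e\ell/k)^k.$$

*Proof.* For a fixed index set $E$, put $w_E=(1-\eta)^{|E\cap T|}(1+\eta)^{|E\setminus T|}$. This is a product of independent factors, one per coin. Each factor has mean $1$, except that a pair inside $E$ contributes $1-\eta^2$. Hence $\mathbb E w_E\le1$. The variable in the lemma is at most $\sum_Ew_E$, where $E$ ranges over the mistake sets of members of $\mathcal H$. Sauer's lemma bounds the number of terms by $(e\ell/k)^k$. □

This is the computation behind offset symmetrization (Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). Applied to a sample and an independent copy, it gives a multiplicative form of the familiar relative VC bound (Boucheron et al., 2005).

**Lemma 4** (ERM). *Let $\widehat h$ be the ERM on $n\ge k$ i.i.d. examples, and let $U$ count its training mistakes. Then*

$$\mathbb E s^U\le e^{(s-1)np_*}\qquad(s\ge1).\tag{5}$$

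*For $\epsilon\in(0,1)$, with probability at least $1-e^{-k}$,*

$$p_{\widehat h}\le\max\left\{\frac{p_*}{1-\epsilon},\ \frac{8\gamma}{\epsilon^2}\right\},\qquad\gamma=\frac kn\log\frac{2e^3n}{k}.\tag{6}$$

The proof is in Appendix B. The logarithm in (6) appears because Lemma 3 is applied to $2n$ examples. For the second classifier we apply it to only $60k$ examples.

Call a sample *$k$-fit* if some member of $\mathcal H$ makes at most $k$ mistakes on it. Given a sample $S$, keep each example independently with probability $1/2$, shuffle the kept examples, and run ERM. Let $f_S(x)$ be the more likely prediction at $x$, with ties sent to $+1$. This is a deterministic finite vote, and it ignores the order of $S$. Write $S^{-i}$ for $S$ without its $i$th example $(x_i,y_i)$.

**Lemma 5** (Leave one out). *If $S$ is $k$-fit, fewer than $60k$ indices $i$ satisfy $f_{S^{-i}}(x_i)\ne y_i$.*

*Proof.* Suppose that $B$ is a set of $60k$ such indices. Let $T$ be a uniformly random subset of all the indices, and let $h$ be the ERM on the shuffled examples in $T$. Let $U$ and $V$ count its mistakes in $B\cap T$ and $B\setminus T$.

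Since $S$ is $k$-fit, $U\le k$. For $i\in B$, conditional on $i\notin T$, the hypothesis $h$ is distributed as the random voter defining $f_{S^{-i}}$. It therefore errs at $i$ with conditional probability at least $1/2$. Thus $\mathbb EV\ge|B|/4=15k$. Jensen's inequality and Lemma 3, applied to $B$ with $\eta=1/2$, give

$$2^{-k}(3/2)^{15k}\le\mathbb E\big[2^{-U}(3/2)^V\big]\le(60e)^k.$$

This is impossible, because $(3/2)^{15}>400>120e$. □

Now draw $n=2m$ i.i.d. examples, and let $S_t$ consist of the first $t$. Let $\widehat g$ be the majority vote of $f_{S_m},\dots,f_{S_{n-1}}$, with ties sent to $+1$.

**Lemma 6** (Vote). *For every distribution $P$,*

$$\Pr\big(S_n\text{ is }k\text{-fit and }p_{\widehat g}>496k/n\big)\le e^{-k}.$$

Appendix C derives this from Lemma 5.

## 5 Realizable Complexity

Given $\epsilon,\delta\in(0,1)$, set

$$b=A_\rho(\epsilon),\qquad k=d+\lceil\log(2/\delta)\rceil,\qquad n=2\lceil248k/b\rceil.$$

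Then $2e^{-k}\le\delta$ and

$$\frac{496k}{b}\le n\le\frac{500k}{b}\le1500\,\frac{d+\log(1/\delta)}{b}.\tag{7}$$

One learner serves both models.

> **Learner.** Compute the ERM $\widehat h$ on $n$ examples. If it makes more than $k$ training mistakes, return $\widehat h$. Otherwise return $\widehat g$, computed from the same examples.

**Theorem 7** (Realizable rate). *For all $\rho>0$ and $\epsilon,\delta\in(0,1)$,*

$$M^{\mathrm{real}}_{\mathrm{KL}}(\epsilon,\delta,\mathcal H)=M^{\mathrm{real}}_{\mathrm{PAC}}(A_\rho(\epsilon),\delta,\mathcal H)\le1500\,\frac{d+\log(1/\delta)}{A_\rho(\epsilon)}.$$

*If $|\mathcal H|\ge3$, $A_\rho(\epsilon)\le1/8$ and $\delta\le1/100$, the bound is tight up to a universal constant.*

*Proof.* By Proposition 1 and (3), a classifier has robust risk at most $\epsilon$ exactly when its ordinary error is at most $b$. This gives the identity, and (1) gives the lower bound. A realizable sample is almost surely $k$-fit, so the learner returns $\widehat g$. By Lemma 6 and (7), $p_{\widehat g}\le b$ with probability at least $1-\delta$. □

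## 6 Agnostic Complexity

**Theorem 8** (Agnostic rate). *Let $0<\epsilon\le1/2$, $\delta\in(0,1)$ and $\rho\ge30\epsilon\log(1/\epsilon)$. Then*

$$M^{\mathrm{agn}}_{\mathrm{KL}}(\epsilon,\delta,\mathcal H)\le1500\,\frac{d+\log(1/\delta)}{A_\rho(\epsilon)}.$$

*If also $|\mathcal H|\ge3$ and $\delta\le1/100$, then $M^{\mathrm{agn}}_{\mathrm{KL}}$ and $M^{\mathrm{real}}_{\mathrm{KL}}$ are both*

$$\Theta\left(\frac{e^{\rho/\epsilon}}{\epsilon}\big(d+\log(1/\delta)\big)\right),$$

*with universal constants.*

For fixed $\rho>0$, the condition on the radius holds for all small $\epsilon$. Theorems 7 and 8 therefore contain Dewasurendra's realizable and agnostic rates (Theorems 3 and 5 there).

*Proof.* We first check that the three values of $A_\rho$ are far apart:

$$A_\rho(\epsilon/2)\le\frac b{4000},\qquad\frac{b\log(e/b)}{\epsilon^2}\le A_\rho(3\epsilon/2).\tag{8}$$

Put $u=\rho/\epsilon$, so that $u\ge30\log(1/\epsilon)>20$. By (4), $A_\rho(\epsilon/2)/b\le2e^{-u}$, which gives the first inequality. Also by (4), $\log(e/b)\le2+u+\log(1/\epsilon)\le2u$, and

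$$\epsilon^{-2}\log(e/b)\le2ue^{u/15}\le\tfrac12e^{u/3}\le A_\rho(3\epsilon/2)/b.$$

By monotonicity, any output with robust risk at most $Q_\rho(p_*)+\epsilon$ is a success. Lemma 6, (7) and (3) show that the learner returns $\widehat g$ with robust risk above $\epsilon$ with probability at most $e^{-k}$. It remains to bound by $e^{-k}$ the probability that it returns $\widehat h$ and fails.

*Case 1: $p_*\le A_\rho(\epsilon/2)$.* Here $\widehat h$ is rarely returned. By (7) and (8), $np_*\le k/8$. Markov's inequality and (5), with $s=9$, show that $\widehat h$ makes more than $k$ training mistakes with probability at most $(e/9)^k\le e^{-k}$.

*Case 2: $p_*>A_\rho(\epsilon/2)$.* Here $Q_\rho(p_*)>\epsilon/2$, and $\widehat h$ succeeds whenever (6) holds. Indeed, if $(1-\epsilon)p_{\widehat h}\le p_*$, then (2) gives $Q_\rho(p_{\widehat h})\le Q_\rho(p_*)+\epsilon$. Otherwise (6), (7) and (8) give

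$$p_{\widehat h}\le\frac{b}{62\epsilon^2}\log\frac{1000e^3}{b}\le\frac{b\log(e/b)}{\epsilon^2}\le A_\rho(3\epsilon/2),$$

so $Q_\rho(p_{\widehat h})\le3\epsilon/2\le Q_\rho(p_*)+\epsilon$.

The total failure probability is at most $2e^{-k}\le\delta$, and (7) gives the upper bound. The lower bound follows from $M^{\mathrm{agn}}_{\mathrm{KL}}\ge M^{\mathrm{real}}_{\mathrm{KL}}$ and Theorem 7, since $b\le e^{-u}<1/8$. Finally, (4) places $1/b$ within a factor $e$ of $e^{\rho/\epsilon}/\epsilon$. □

## 7 Discussion and Limitations

The proof uses two properties of the KL ball: concavity of the inflation map and the separation (8). Together they leave ERM with one weak regime, in which the sample is realizable up to $k$ labels. That many wrong labels cost only the factor $2^k$ in the proof of Lemma 5. This is why no sharp agnostic excess-risk bound is needed.

Dewasurendra asks whether a simpler learner attains the sharp rate. The learner here uses only ERM, majority votes and one comparison. It is still improper, and as written it votes over exponentially many subsamples, so we make no claim about running time. We have not optimized the constants. We also do not revisit the Cressie–Read boundary layer, which is a separate scalar computation in the original paper.

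## A The Inflation Map

*Proof of Proposition 1.* Put $p=p_g$. If $p\in\{0,1\}$, both $R_\rho(g,P)$ and $Q_\rho(p)$ equal $p$. Otherwise, suppose $P'$ gives the error event probability $q$. Data processing gives $D_{\mathrm{KL}}(P'\|P)\ge\mathrm{kl}(q\|p)$. Equality holds for the density that equals $q/p$ on the error event and $(1-q)/(1-p)$ elsewhere. Hence $R_\rho(g,P)=Q_\rho(p)$.

The function $\mathrm{kl}$ is jointly convex, so $\{(p,q):\mathrm{kl}(q\|p)\le\rho\}$ is a convex set. Its upper boundary $Q_\rho$ is therefore concave. A concave function on $[0,1]$ that attains its maximum at $1$ is nondecreasing. Since $Q_\rho(0)=0$ and $Q_\rho\le1$, concavity also gives

$$Q_\rho((1-\epsilon)p)\ge(1-\epsilon)Q_\rho(p)\ge Q_\rho(p)-\epsilon.\qquad\square$$

*Proof of Lemma 2.* Both sides of (3) hold when $p=0$, and both fail when $p\ge q$. For $0<p<q$, the function $\mathrm{kl}(\cdot\|p)$ is continuous and strictly increasing on $[p,1]$. Thus $Q_\rho(p)\le q$ is equivalent to $\mathrm{kl}(q\|p)\ge\rho$, and hence to $p\le A_\rho(q)$.

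For (4) we follow Dewasurendra. With $p=A_\rho(q)<q$,

$$-q\le(1-q)\log(1-q)\le(1-q)\log\frac{1-q}{1-p}\le0.$$

The equation $\mathrm{kl}(q\|p)=\rho$ then places $\log(q/p)$ in $[\rho/q,\ \rho/q+1]$. □

## B The ERM Bound

*Proof of Lemma 4.* For each $h\in\mathcal H$, the count $U$ is at most the number of training mistakes of $h$, which is binomial. So $\mathbb Es^U\le(1+(s-1)p_h)^n\le e^{(s-1)np_h}$. Taking the infimum over $h$ proves (5).

Generate the training sample by drawing $2n$ i.i.d. examples in $n$ pairs and keeping a random member of each pair. Let $V$ count the mistakes of $\widehat h$ on the other $n$ examples. These are independent of the training sample, so $V$ has conditional mean $np_{\widehat h}$. Put $\eta=\epsilon/4$. Apply Jensen's inequality given the training sample, and then Lemma 3 given the $2n$ examples:

$$\mathbb E\big[(1-\eta)^U(1+\eta)^{np_{\widehat h}}\big]\le\mathbb E\big[(1-\eta)^U(1+\eta)^V\big]\le(2en/k)^k.$$

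By Cauchy–Schwarz and (5) with $s=1/(1-\eta)$,

$$\Big(\mathbb E(1+\eta)^{np_{\widehat h}/2}\Big)^2\le(2en/k)^k\exp\Big(\frac{\eta np_*}{1-\eta}\Big).$$

Markov's inequality now shows that, with probability at least $1-e^{-k}$,

$$p_{\widehat h}\log(1+\eta)\le\frac{\eta p_*}{1-\eta}+\gamma.$$

Multiply by $(1-\eta)/\eta$ and use $\log(1+\eta)\ge\eta(1-\eta)$. This gives

$$(1-\epsilon/2)\,p_{\widehat h}\le p_*+4\gamma/\epsilon.$$

If $p_{\widehat h}>8\gamma/\epsilon^2$, the last term is at most $\epsilon p_{\widehat h}/2$, so $(1-\epsilon)p_{\widehat h}\le p_*$. This proves (6). □

## C The Voting Bound

*Proof of Lemma 6.* Let $F$ be the event that $S_n$ is $k$-fit. On $F$, every $S_t$ is $k$-fit. For $m<t\le n$, let $I_t$ indicate that $f_{S_{t-1}}$ errs on the $t$th example, and let $r_t$ be the ordinary error of $f_{S_{t-1}}$. Put $N=\sum_tI_t$ and $L=\sum_tr_t$.

*Backward.* For $m\le t\le n$, put $W_t=\mathbf 1_F\,2^{I_{t+1}+\dots+I_n}$. Permuting the first $t$ examples does not change $W_t$. For $t>m$, exchange example $t$ with example $i$ and average over $i\le t$. Lemma 5 gives

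$$\mathbb E[W_tI_t]=\mathbb E\Big[W_t\cdot\frac1t\sum_{i=1}^t\mathbf 1\{f_{S_t^{-i}}(X_i)\ne Y_i\}\Big]\le\frac{60k}{m}\,\mathbb EW_t.$$

Since $W_{t-1}=W_t(1+I_t)$ and $W_n\le1$,

$$\mathbb E[\mathbf 1_F2^N]=\mathbb EW_m\le(1+60k/m)^m\le e^{60k}.\tag{9}$$

*Forward.* The error $r_t$ is determined by $S_{t-1}$, and $\mathbb E[2^{-I_t}\mid S_{t-1}]=1-r_t/2\le e^{-r_t/2}$. Iterated conditioning gives

$$\mathbb E[2^{-N}e^{L/2}]\le1.\tag{10}$$

By Cauchy–Schwarz, (9) and (10) imply $\mathbb E[\mathbf 1_Fe^{L/4}]\le e^{30k}$. Hence $\Pr(F\text{ and }L>124k)\le e^{-k}$. Wherever $\widehat g$ errs, at least half of its $m$ voters err. Therefore $p_{\widehat g}\le2L/m=4L/n$, and the lemma follows. □

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. In *IEEE Symposium on Foundations of Computer Science*. arXiv:2304.09167.

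Aigner-Horev, E., Rosenberg, D., and Weiss, R. (2026). The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686.

Asilis, J., Høgsgaard, M. M., and Velegkas, G. (2025). On agnostic PAC learning in the small error regime. In *Advances in Neural Information Processing Systems*, volume 38.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24(2):123–140.

Dewasurendra, P. The exponential KL boundary in robust PAC learning. Manuscript.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261.

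Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15.

Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

Hu, W., Niu, G., Sato, I., and Sugiyama, M. (2018). Does distributionally robust supervised learning give robust classifiers? In *International Conference on Machine Learning*, pages 2029–2037.

Jiang, R. and Guan, Y. (2016). Data-driven chance constrained stochastic program. *Mathematical Programming*, 158(1–2):291–327.

Larsen, K. G. (2023). Bagging is an optimal PAC learner. In *Conference on Learning Theory*, pages 450–468.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Long, P. M. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37(3):337–354.

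Mathiasen, M. E., Qian, J., and Zhivotovskiy, N. (2026). An optimal agnostic PAC algorithm. arXiv:2608.06363.

Montasser, O. (2026). Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147.

Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742:27–49.
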